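# On the Cost of a Single Code Rate over a Gilbert-Elliott Erasure Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a queue with Bernoulli arrivals and geometric packet lengths, served by block codes and retransmissions over a positively correlated Gilbert-Elliott erasure channel. Numerical work has suggested that the best code rate hardly depends on the overflow threshold. We determine how far this is true. Let $W$ be the coherence time of the channel, measured in packet lengths. In the worst case, the best single rate needs $\max\{1,\sqrt W\}$ times the buffer of random codes tuned separately to each overflow target. This factor is exact in the limit of small targets, with an allowance of three packets. For $W>1$, maximizing throughput or tail decay can cost a factor arbitrarily close to $W$. When at least half of the packets are longer than a codeword, the worst-case cost of a single rate still grows as $\sqrt W$. In that regime, and for sufficiently small targets, drawing the rate at random in each block reduces the cost to order $W^{1/3}$, and no i.i.d. choice of linear codes achieves a smaller order.

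## I. Introduction

A link that protects its data with block codes must settle on a code rate. A high rate moves many bits whenever decoding succeeds, whereas a low rate keeps working through fades. For delay-sensitive traffic, it is natural to choose the rate that best keeps the transmit queue below a threshold. The answer may depend on the threshold, yet the code is often fixed before service requirements are known.

Parag, Chamberland, Pfister and Narayanan [1] analyzed this queue exactly for random codes over a Gilbert-Elliott erasure channel. In their example, one rate minimizes the overflow probability at all five thresholds examined and also maximizes the tail decay rate. They concluded that the optimal rate appears insensitive to the threshold. The framework was developed in [2] and carried to channels with errors in [3]. A similar insensitivity is reported in [4] for the time needed to empty a buffer. This evidence of robustness is numerical. We know of no earlier worst-case bound, upper or lower, on the cost of using one rate for all thresholds.

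A second line of work selects transmission parameters through the tail decay rate, or effective capacity [5], [6]. It is well known that decay rates can misjudge finite buffers [7], and that slow modulation creates a second time scale in a queue [8]. Our examples exploit these effects. We also use the classical technique of bounding an individual queue by Perron vectors and martingales [9], [10]. Those results do not identify the best compromise within a family of codes.

In this article, we keep the model of [1]. For each target overflow probability, we compare the buffer that a scheme needs with the buffer needed by the best random code for that target. The governing parameter is

$$W=\frac{\ln(1-\rho)}{\ln(1-\alpha-\beta)}\approx\frac{\rho}{\alpha+\beta},$$

where $1/\rho$ is the mean packet length and $1-\alpha-\beta\in(0,1)$ is the channel memory. We prove the following.

- If $W<1$, the rate with the fastest tail decay is within an explicit factor of the optimal overflow probability at every threshold. For the parameters of [1], this factor is below $1.9$ (Theorem V.1).
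- In the limit of small targets, the worst-case loss of the best single rate is exactly $\max\{1,\sqrt W\}$. Guaranteed robustness therefore ends precisely at $\rho=\alpha+\beta$. Beyond that point, maximizing throughput or tail decay can lose nearly $W$ (Theorems V.2 and V.3).
- If at least half of the packets are longer than a codeword, a loss of order $\sqrt W$ can already be forced by the two targets $10^{-2}$ and $10^{-6}$. For sufficiently small targets, randomizing between two rates lowers the worst-case loss to order $W^{1/3}$. This order is optimal among i.i.d. choices of linear codes (Theorems V.4 and V.5).

## II. Channel Model and Codes

The channel alternates between a bad state $b$ and a good state $g$, in which bits are erased independently with probabilities $\varepsilon_b\ge\varepsilon_g$. After each bit, it moves from $b$ to $g$ with probability $\alpha>0$ and from $g$ to $b$ with probability $\beta>0$. We assume throughout that $\alpha+\beta<1$. The stationary law is $\pi=(\pi_b,\pi_g)=(\beta,\alpha)/(\alpha+\beta)$.

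The block length $N$ is fixed. Put

$$\nu=(1-\alpha-\beta)^N=e^{-\omega}.$$

The transition matrix over one block is $\mathbf P^N=\nu\mathbf I+(1-\nu)\mathbf 1\pi$. Note that $1-\nu\le\omega$ and $N\beta\le\pi_b\omega$.

A block carries $K\in\{1,\dots,N\}$ information bits; we refer to $K$ as the rate. If $z$ is the set of erased positions, a linear code can be decoded only when $|z|\le N-K$. The random parity-check code of [1] is decoded with probability

$$\prod_{i=0}^{|z|-1}\bigl(1-2^{i-(N-K)}\bigr)\ \ge\ 1-2^{|z|-(N-K)}. \tag{1}$$

## III. Arrivals, Service and Buffer Requirements

In each block, a packet arrives with probability $\gamma\in(0,1)$. Packet lengths are i.i.d. geometric with parameter $\rho\in(0,1)$. A block carries bits of the head packet only, and these bits remain in the queue if decoding fails. A decoded block thus completes the head packet with probability $\rho_K=1-(1-\rho)^K$. We write

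$$\chi=(1-\rho)^N=\nu^W$$

for the probability that a packet is longer than a codeword. The system has *long packets* if $\chi\ge1/2$.

Let $\sigma(z)$ be the probability that a block with erasure set $z$ completes the head packet. We call $\sigma$ a *scheme* if it is nonincreasing under inclusion and, for some probability vector $w$,

$$0\le\sigma(z)\le\sum_{K=1}^N w_K\,\rho_K\,\mathbf 1\{|z|\le N-K\}. \tag{2}$$

This covers every transmitter that draws a linear code independently in each block from a fixed distribution. A scheme has *fixed rate* if $w$ is a point mass. The scheme of [1], denoted by $\sigma_K$, is $\rho_K$ times the product in (1). Every scheme satisfies $\sigma\le1-\chi$.

With $A_s$ and $S_s$ the indicators of an arrival and of a potential departure in block $s$, the queue obeys

$$Q_{s+1}=(Q_s-S_s)^++A_s .$$

For a stable scheme with stationary queue length $Q$, the *buffer requirement* at target $\eta\in(0,1)$ is

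$$B_\sigma(\eta)=\min\{\tau\in\mathbb N_0:\Pr(Q>\tau)\le\eta\}.$$

We set $B_\sigma=\infty$ for unstable schemes, and we consider only systems in which some $\sigma_K$ is stable. The benchmark is $B_*(\eta)=\min_K B_{\sigma_K}(\eta)$. The *loss* of $\sigma$ at target $\eta$ is

$$R_\sigma(\eta)=\frac{B_\sigma(\eta)}{B_*(\eta)+3},$$

where the three extra packets absorb integer effects. Throughout, $\ell=\ln(1/\eta)$ and $\ell_b=\ln(1/\pi_b)$.

## IV. Tail Behavior of the Queue

Start the channel in its stationary law, and define

$$X_s=\sum_{k=1}^s(A_k-S_k),\qquad Y=\sup_{s\ge0}X_s,\qquad F(x)=\Pr(Y\ge x).$$

By Loynes' construction [11], the queue is stable when $Y$ is almost surely finite, and $Q$ is then distributed as $Y$ plus an independent arrival. The construction reverses time. Since a two-state chain is reversible, this only replaces $\sigma$ by its mirror image. Mirroring preserves monotonicity and (2) and fixes every $\sigma_K$, so we leave it implicit. Hence

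$$\Pr(Q>\tau)=\gamma F(\tau)+(1-\gamma)F(\tau+1). \tag{3}$$

In particular, for a stable scheme, $B=B_\sigma(\eta)$ satisfies

$$F(B+1)\le\eta,\qquad\text{and}\qquad B\le x\ \text{ for every } x\in\mathbb N_0\text{ with }F(x)\le\eta. \tag{4}$$

Let $J_s$ be the channel state at the first bit of block $s+1$. Let $F_b$ and $F_g$ be the versions of $F$ conditioned on $J_0$.

### A. Monotone Comparisons

The process can be generated from independent uniform variables as follows:

- a state is $b$ when its variable falls below the conditional probability of $b$;
- a bit is erased when its variable falls below the current erasure probability;
- $S_s=0$ when its variable falls below $1-\sigma(z)$;
- $A_s=1$ when its variable falls below $\gamma$.

Because $1-\alpha>\beta$ and $\varepsilon_b\ge\varepsilon_g$, both $X_s$ and $\mathbf 1\{J_s=b\}$ are nonincreasing in every variable. The same coupling gives $F_b\ge F_g$.

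Let $\mu_g$ and $\mu_b$ be the service probabilities when the channel is frozen in state $g$ or $b$. Define

$$a(t)=1-\gamma+\gamma e^t,\qquad m(\mu,t)=a(t)(1-\mu+\mu e^{-t}),\qquad \varphi(\mu)=\ln\frac{\mu(1-\gamma)}{\gamma(1-\mu)}.$$

Thus $m(\mu,\cdot)$ is the moment generating function of one step of a frozen walk, and

$$1-m(\mu,t)=\gamma(1-\mu)(1-e^{-t})\bigl(e^{\varphi(\mu)}-e^t\bigr). \tag{5}$$

By gambler's ruin, a frozen walk reaches level $x$ with probability $e^{-\varphi(\mu)x}$ if $\mu>\gamma$, and with probability one otherwise. The coupling places $X_s$ between the two frozen walks. A stable scheme therefore has $\mu_g>\gamma$. Writing $u=\varphi(\mu_g)$, we obtain

$$F(x)\ge e^{-ux},\qquad\text{and}\qquad F(x)\le e^{-\varphi(\mu_b)x}\ \text{ if }\mu_b>\gamma. \tag{6}$$

Two exponents that do not depend on the scheme are defined by

$$a(\theta_-)=1/\nu,\qquad a(\theta_+)=1/\chi .$$

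Jensen's inequality gives $a(\lambda t)\le a(t)^\lambda$ for $\lambda\in[0,1]$. Also, $1=m(\mu_g,u)\ge\chi\,a(u)$. These two facts yield

$$u\le\theta_+\le\max\{1,W\}\,\theta_- . \tag{7}$$

### B. Shape of the Tail

For $k\in\{0,1\}$, let $\mathbf D_k(i,j)=\Pr(S_1=k,J_1=j\mid J_0=i)$, and put

$$\mathbf U(t)=a(t)(\mathbf D_0+e^{-t}\mathbf D_1).$$

The entries of this matrix are $U_{ij}(t)=\mathbb E[e^{tX_1};J_1=j\mid J_0=i]$. For $t\ge0$, we have $\mathbf U(t)\le a(t)\mathbf P^N$ entrywise.

That the tail is a combination of two geometric terms is standard [12]. The important point below is that both weights are nonnegative.

**Lemma IV.1.** *For every stable scheme, there are $\theta>0$, $c\in(0,1]$ and a real $r$ with $|r|<e^{-\theta}$ such that, for all $x\in\mathbb N_0$,*

$$F(x)=c\,e^{-\theta x}+(1-c)r^x .$$

*Moreover, $U_{bb}(\theta)\le1$ and*

$$\max\Bigl\{\pi_b,\ \frac{1/a(\theta)-\nu}{1-\nu}\Bigr\}e^{-\theta x}\le F(x)\le e^{-\theta x}. \tag{8}$$

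*Proof.* Let $T$ be the first time at which $X_s=1$, and let $\mathbf H(i,j)=\Pr(T<\infty,J_T=j\mid J_0=i)$. Upward steps have size one, so $F(x)=\pi\mathbf H^x\mathbf 1$.

The matrix $\mathbf H\ge\gamma\chi\mathbf P^N$ is positive. Let $e^{-\theta}$ be its Perron root and $h$ a positive right eigenvector with largest entry one. The other eigenvalue $r$ is real, with $|r|<e^{-\theta}$. This gives the stated formula for some real $c$. Since $F(x)\ge\pi\mathbf H^xh=(\pi h)e^{-\theta x}$ and $F(x)\to0$, we have $c>0$ and $\theta>0$.

Conditioning on the first block gives

$$\mathbf H=\gamma\mathbf D_0+\bigl(\gamma\mathbf D_1+(1-\gamma)\mathbf D_0\bigr)\mathbf H+(1-\gamma)\mathbf D_1\mathbf H^2 .$$

Applying both sides to $h$ shows that $\mathbf U(\theta)h=h$, whence $U_{bb}(\theta)\le1$. At the largest entry of $h$, the inequality $h\le a(\theta)\mathbf P^Nh$ reads

$$1\le a(\theta)\bigl(\nu+(1-\nu)\pi h\bigr).$$

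This proves one lower bound in (8). For the other, $F_b(x)$ is the largest row sum of $\mathbf H^x$, so it is at least $e^{-\theta x}$.

It remains to prove $c\le1$, which also gives the upper bound in (8). Put $f(j)=\mathbf 1\{j=b\}-\pi_b$. The strong Markov property at $T$ gives

$$c(1-c)(e^{-\theta}-r)^2=F(2)-F(1)^2=\bigl(F_b(1)-F_g(1)\bigr)\,\mathbb E[f(J_T);T<\infty].$$

Since $\mathbf P^Nf=\nu f$, summing a geometric series gives

$$\mathbb E[f(J_T);T<\infty]=(1-\nu)\sum_{s\ge1}\mathbb E[f(J_s);T\le s].$$

Each summand is the covariance of $\mathbf 1\{J_s=b\}$ and $\mathbf 1\{T\le s\}$. By the Harris inequality, bounded nonincreasing functions of finitely many independent variables have nonnegative covariance [13]. Section IV-A shows that this applies here. Hence $c(1-c)\ge0$. ∎

We call $\theta$ the *decay rate* of the scheme. By (6)–(8), $\theta\le u\le\theta_+$.

**Corollary IV.2.** *Every stable scheme satisfies the following, with $B=B_\sigma(e^{-\ell})$.*

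(a) $\ell/u-1\le B\le\ell/\theta+1$.

(b) $B\ge(\ell-\ell_b)/\theta-1$.

(c) *If $a(\theta)\le\nu^{\delta-1}$ for some $\delta\in(0,1)$, then $B\ge(\ell-\ln(1/\delta))/\theta-2$.*

(d) $m(\mu_b,\theta)\le e^\omega$. *If $\mu_b>\gamma$, then $\theta\ge\varphi(\mu_b)$.*

*Proof.* Parts (a) and (b) follow from (4), (6) and (8). For (c), use in addition

$$\frac{1/a(\theta)-\nu}{1-\nu}\ge\frac{1-\nu^\delta}{a(\theta)(1-\nu)}\ge\delta e^{-\theta}.$$

For (d), the channel stays in $b$ for a whole block with probability $(1-\alpha)^N\ge\nu$. Hence $1\ge U_{bb}(\theta)\ge\nu\,m(\mu_b,\theta)$. The last claim follows from (6) and (8). ∎

### C. Rare Fades

When the bad state is rare, the queue behaves as it would on the good channel until the target approaches $\pi_b$.

**Lemma IV.3.** *Suppose that $t,\Delta>0$ and that $m(\mu_g,t)$ and $U_{bb}(t)$ are both at most $1-\Delta$. Let $V\ge1+a(t)\omega/\Delta$, and assume $\pi_bV^2\le1$. Then the scheme is stable, and*

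$$B_\sigma(e^{-\ell})\le1+\max\Bigl\{\frac{\ell+\ln2}{u},\ \frac{\ell-\ell_b+\ln(2V^2)}{t}\Bigr\}.$$

*Proof.* The hypothesis $m(\mu_g,t)<1$ implies $u>0$. Call a block *clean* if it starts in $g$ and its $N$ transitions all stay in $g$. A block that starts in $g$ fails to be clean with probability at most $N\beta\le\pi_b\omega$. For $v=(v_b,v_g)=(V,1)$, we therefore have

$$(\mathbf U(t)v)_b\le(1-\Delta)V+a(t)\omega\le V,\qquad (\mathbf U(t)v)_g\le1-\Delta+a(t)\pi_b\omega V\le1 .$$

Thus $e^{tX_s}v_{J_s}$ is a nonnegative supermartingale. The maximal inequality gives $F_j(x)\le Ve^{-tx}$ for both states $j$ and all integers $x$.

Now split the event $\{Y\ge x\}$. Reaching $x$ during an initial run of clean blocks has probability at most $e^{-ux}$. Starting in $b$ contributes at most $\pi_bVe^{-tx}$. In the remaining case, the walk starts in $g$, has exactly $s\ge0$ initial clean blocks, and reaches $x$ at time $s+1$ or later. Applying the bound on $F_j$ at time $s+1$ shows that this contributes at most $(1-\Delta)^sa(t)\pi_b\omega Ve^{-tx}$. Summing over $s$,

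$$F(x)\le e^{-ux}+\pi_bV^2e^{-tx}.$$

The claim follows from (4) by making each term at most $e^{-\ell}/2$. ∎

## V. Performance of Rate Selection

Write $\theta_K$ and $B_K$ for the decay rate and buffer requirement of $\sigma_K$. Let $\theta_*$ be the largest $\theta_K$ among stable rates. A rate is *decay-optimal* if it attains $\theta_*$, and *throughput-optimal* if it maximizes $\mathbb E[S_1]$ among the $\sigma_K$.

### A. Guarantees for a Single Rate

**Theorem V.1.** *If $W<1$, then at every threshold $\tau$, the probability $\Pr(Q>\tau)$ under a decay-optimal rate is at most $(1-\nu)/(\chi-\nu)$ times its minimum over all stable $\sigma_K$.*

*Proof.* Here $\chi>\nu$, and every stable rate has $a(\theta_K)\le1/\chi$. By (8), every stable rate satisfies $F(x)\ge\frac{\chi-\nu}{1-\nu}e^{-\theta_*x}$. A decay-optimal rate satisfies $F(x)\le e^{-\theta_*x}$. Now apply (3). ∎

The example of [1] has $N=114$, $\rho=1/195$ and $\alpha+\beta=0.025$. These values give $W\approx0.203$, $\chi\approx0.556$ and $\nu\approx0.056$, so the factor is below $1.9$. The same bound holds for all arrival and erasure probabilities.

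For general $W$, the rate must be chosen more carefully.

**Theorem V.2.** *For every system and every $\ell_0>1$, there is a rate $K$ such that*

$$R_{\sigma_K}(\eta)\le\frac{\max\{1,\sqrt W\}}{1-(1+\ln\ell_0)/\ell_0}\qquad\text{for all }\eta\le e^{-\ell_0}.$$

*Proof.* Put $\delta=1/\ell_0$, $\delta'=(\ln\ell_0)/\ell_0$ and $\theta_0=(1-\delta)\theta_-$. Call a stable rate *steep* if $\theta_K>\theta_0$, and *shallow* otherwise. A shallow rate has $a(\theta_K)\le\nu^{\delta-1}$. By Corollary IV.2(c), it satisfies

$$B_K+2\ge(1-\delta')\,\ell/\theta_K\qquad(\ell\ge\ell_0). \tag{9}$$

If all stable rates are shallow, a decay-optimal rate has

$$B_K\le\ell/\theta_*+1\le(B_*+3)/(1-\delta'),$$

which suffices.

Otherwise $\theta_0<\theta_+$. Define

$$\Gamma=\sqrt{\theta_+/\theta_0}>1,\qquad\zeta=1/\sqrt{\theta_0\theta_+}.$$

For each steep rate, take $c$ and $r$ from Lemma IV.1 and set

$$\Psi_K(y)=c\,e^{-\theta_Ky}+(1-c)|r|^y\qquad(y>0).$$

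This function is decreasing and agrees with $F$ at positive even integers. Hence $\Psi_K(x+1)\le F(x)\le\Psi_K(x)$ for integers $x\ge1$.

Since $c\in(0,1]$, Jensen's inequality gives $\Psi_K(\lambda y)\le\Psi_K(y)^\lambda$ for $\lambda\in(0,1]$. It follows that

$$I_K=\{\ell>0:\Psi_K(\zeta\ell)\le e^{-\ell}\}$$

is an initial segment of $(0,\infty)$, possibly empty. These finitely many sets are nested. Choose a steep rate $K^\circ$ whose set is largest, and let $\ell\ge\ell_0$.

If $\ell\in I_{K^\circ}$, then (4), (7) and Corollary IV.2(a) give

$$B_{K^\circ}\le\zeta\ell+1=\Gamma\ell/\theta_++1\le\Gamma(B_*+1)+1 .$$

If $\ell\notin I_{K^\circ}$, every steep rate has $\Psi_K(\zeta\ell)>e^{-\ell}\ge\Psi_K(B_K+2)$, so $B_K+2>\zeta\ell$. By (9) and $1/\theta_0>\zeta$, every shallow rate has $B_K+2\ge(1-\delta')\zeta\ell$. Therefore

$$B_{K^\circ}\le\ell/\theta_0+1=\Gamma\zeta\ell+1\le\frac{\Gamma(B_*+2)}{1-\delta'}+1 .$$

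In both cases, the loss is at most $\Gamma/(1-\delta')$. Finally, (7) gives $\Gamma\le\max\{1,\sqrt W\}/(1-\delta)$, and $(1-\delta)(1-\delta')\ge1-\delta-\delta'>0$. ∎

### B. Matching Examples

Both constructions take $\varepsilon_g=0$ and $\varepsilon_b=1-\kappa$, with $\kappa\in(0,1)$. Given $W$, $\omega$, $N$ and $\pi_b$, we set

$$1-\alpha-\beta=e^{-\omega/N},\qquad\beta=\pi_b(\alpha+\beta),\qquad1-\rho=e^{-W\omega/N}.$$

Then $\rho_K=1-\chi^{K/N}$, and the uncoded scheme $\sigma_N$ has $\mu_g=1-\chi$.

Put $q=1-\chi^\kappa$ and $K_0=\lfloor\kappa N-N^{2/3}\rfloor$. For an arbitrary scheme, let $\xi$ be the weight that $w$ places on rates above $\kappa N+N^{2/3}$. By Chebyshev's inequality, a bad block delivers $\kappa N\pm N^{2/3}/2$ bits with probability tending to one. Hence, as $N\to\infty$ with $W$, $\omega$ and $\kappa$ fixed, (1) and (2) give

$$\mu_g\le(1-\xi)q+\xi+o(1),\qquad\mu_b\le(1-\xi)q+o(1),\qquad\mu_b(\sigma_{K_0})\ge q-o(1). \tag{10}$$

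The error terms depend on neither the scheme nor $\pi_b$. Unstable schemes have infinite loss, so the proofs need only treat stable ones.

**Theorem V.3.** *Let $W>1$ and $\eta_0\in(0,1)$.*

1. *For every $\Lambda<\sqrt W$, there is a system with this $W$ in which every scheme has loss above $\Lambda$ at some target $\eta\le\eta_0$.*
2. *For every $\Lambda<W$, there is a system with this $W$ in which every decay-optimal rate has loss above $\Lambda$ at some target $\eta\le\eta_0$. The same holds, with another system, for throughput-optimal rates.*

*Proof.* Take $\gamma=1/2$. We choose $\kappa$, $\omega$, $N$, a level $\ell_1$, and $\pi_b$, in that order.

Let $\omega$ be large enough that $\chi^\kappa\le1/8$. Let $N$ be large enough that the errors in (10) are at most $\chi^\kappa/6$. Then

$$\varphi(1-\chi)\ge W\omega-1,\qquad\theta_{K_0}\ge\varphi(1-2\chi^\kappa)\ge\kappa W\omega-1 .$$

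Fix a small $t>0$ for which $m(1-\chi,t)$ and $a(t)(1+\nu)/2$ are both below one. The latter quantity bounds $U_{bb}(t)$ whenever $\pi_b\le1/2$. Thus Lemma IV.3 applies to $\sigma_N$ for all small $\pi_b$, with $V$ independent of $\pi_b$. Given $\ell_1\ge\ln(1/\eta_0)$, any $\pi_b\le e^{-\ell_1}/(2V^2)$ yields

$$B_*(e^{-\ell_1})\le1+\frac{\ell_1+\ln2}{W\omega-1}.$$

Suppose that $\xi\le1/2$. By (10), $1-\mu_g\ge\chi^\kappa/3$, so $u\le\kappa W\omega+2$. Corollary IV.2(a) then gives a lower bound on $R_\sigma(e^{-\ell_1})$ that is the same for all such schemes. As $\ell_1\to\infty$, this bound tends to

$$\frac{W\omega-1}{\kappa W\omega+2}. \tag{11}$$

Suppose instead that $\xi>1/2$. Then $1-\mu_b\ge1/3$, so $m(\mu_b,\theta)\ge e^\theta/6$. Corollary IV.2(d) gives $\theta\le\omega+2$. By parts (a) and (b),

$$\liminf_{\eta\to0}R_\sigma(\eta)\ge\frac{\theta_{K_0}}{\theta}\ge\frac{\kappa W\omega-1}{\omega+2}. \tag{12}$$

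As $\omega\to\infty$, the bounds (11) and (12) tend to $1/\kappa$ and $\kappa W$. Taking $\kappa=W^{-1/2}$ proves the first claim.

For decay-optimal rates, take $\kappa$ slightly above $1/W$. For large $\omega$, we have $\kappa W\omega-1>\omega+2$. A decay-optimal rate must then have $\xi=0$, and (11) applies.

For throughput-optimal rates, take $\kappa$ close to one. For large $\omega$, every rate with $\xi=0$ has

$$\mathbb E[S_1]\le\mu_g\le1-\tfrac56\chi^\kappa<1-\chi .$$

The throughput of $\sigma_N$ tends to $1-\chi$ as $\pi_b\to0$. For small $\pi_b$, a throughput-optimal rate therefore has $\xi=1$, and (12) applies. ∎

This construction attains the exact constant, but it uses short packets and very small targets. Neither feature is needed for the order of growth.

**Theorem V.4.** *There is an absolute constant $W_0$ such that the following holds for all $W\ge W_0$ and $\eta\le10^{-2}$.*

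1. *In some long-packet system with this $W$, every fixed-rate scheme has loss at least $\sqrt W/300$ at one of the targets $\eta$ and $\eta^3$.*
2. *In some long-packet system with this $W$, every scheme has loss at least $W^{1/3}/300$ at one of these two targets.*

*Proof.* Take $\chi=\kappa=1/2$, so that $\omega=(\ln2)/W$ and $q=1-2^{-1/2}$. Let $\pi_b=\eta^2$ and $\gamma=q-d$, where $d=W^{-1/2}$ for the first claim and $d=W^{-1/3}$ for the second. Choose $N$ so that the errors in (10) are at most $d/2$. For large $W$ we have $\gamma\ge1/4$. Since $\varphi'(\mu)=1/(\mu(1-\mu))$,

$$4(\mu-\gamma)\le\varphi(\mu)\le6(\mu-\gamma)\qquad(\gamma\le\mu\le1/2).$$

We first bound the benchmark. For $\sigma_N$ and $t=\omega$, both $m(1/2,t)$ and $U_{bb}(t)$ are at most

$$a(\omega)(1+\nu)/2=1-(1/2-\gamma)\omega+O(\omega^2).$$

As $1/2-\gamma>0.207$, Lemma IV.3 applies for large $W$ with $\Delta=\omega/5$ and $V=7$. Here $\ell\ge\ln100$ and $\ell_b=2\ell$, so the second term in its maximum is negative. Also, $\varphi(1/2)\ge0.8$ and $\theta_{K_0}\ge\varphi(\gamma+d/2)\ge2d$. Consequently,

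$$B_*(\eta)+3\le3\ell,\qquad B_*(\eta^3)+3\le2\ell/d .$$

If $\xi<12d$, then (10) gives $\mu_g-\gamma\le14d$, so $u\le84d$. For large $W$,

$$R_\sigma(\eta)\ge\frac{\ell/(84d)-1}{3\ell}\ge\frac1{300d}.$$

If $\xi\ge12d$, then $\gamma-\mu_b\ge\xi q-3d/2\ge\xi/8$. Jensen's inequality gives $m(\mu_b,\theta)\ge e^{\theta(\gamma-\mu_b)}$. By Corollary IV.2(d), $\theta\le8\omega/\xi\le6/(\xi W)$. Part (b) then yields, for large $W$,

$$R_\sigma(\eta^3)\ge\frac{\ell\xi W/6-1}{2\ell/d}\ge\frac{\xi Wd}{13}.$$

A fixed-rate scheme has $\xi\in\{0,1\}$, which proves the first claim. For the second, note that $\xi\ge12d$ implies $\xi Wd\ge12W^{1/3}$. ∎

### C. Randomized Rates

The smaller exponent in Theorem V.4 can be attained. The transmitter uses a decay-optimal rate most of the time and occasionally tries the rate that is best in the good state. The choice uses no information about the channel state or the queue.

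**Theorem V.5.** *Let $W\ge1$, $V=1600W^{4/3}$ and $\ell_0=2W\ln(2V^2)$. In every long-packet system with this $W$, some mixture $\sigma$ of at most two schemes $\sigma_K$ satisfies*

$$R_\sigma(\eta)\le32\,W^{1/3}\qquad\text{for all }\eta\le e^{-\ell_0}.$$

*Proof.* Let $K_1$ be decay-optimal, and let $K_2$ maximize $\mu_g$ among stable rates. Denote their good-state service probabilities by $\mu_1\le\mu_2$, and put $u_*=\varphi(\mu_2)\le\theta_+$. Corollary IV.2 gives

$$B_*+1\ge\max\{\ell/u_*,\ (\ell-\ell_b)/\theta_*\}. \tag{13}$$

Since $B_{K_1}\le\ell/\theta_*+1$, the rate $K_1$ alone suffices in three cases:

- if $a(\theta_*)\le\nu^{-1/2}$, by Corollary IV.2(c) with $\delta=1/2$;
- if $\theta_*\ge W^{-1/3}\theta_+$, by the first term of (13);
- if $\ell_b\le\ell_0/2$, by the second term of (13).

Assume that none of these holds. Then $\pi_b\le1/(2V^2)$. Stability forces $\gamma<1-\chi$, and hence $\theta_+\ge\ln2$. The failure of the first condition, together with (7), gives

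$$\gamma(e^{\theta_*}-1)\ge\frac\omega2,\qquad\theta_*\ge\frac{\theta_-}2\ge\frac{\theta_+}{2W}\ge\frac1{3W}. \tag{14}$$

Define

$$p=\tfrac12W^{-1/3},\qquad\sigma=(1-p)\sigma_{K_1}+p\,\sigma_{K_2},\qquad t=\tfrac1{16}W^{-1/3}\theta_* .$$

Then $W^{-4/3}/48\le t\le W^{-2/3}\theta_+/16$. We verify the hypotheses of Lemma IV.3.

*Bad state.* For $K_1$, the function $U_{bb}$ is convex. It is at most $1-(1-\nu)/2$ at zero and at most one at $\theta_*$. It is therefore at most $1-(1-\nu)/4$ at $t$.

For $K_2$, we use $U_{bb}(t)\le a(t)$. Since $1/\chi-1\le2(1-\nu^W)\le2W(1-\nu)$, convexity of $a$ gives

$$a(t)-1\le\frac t{\theta_+}\Bigl(\frac1\chi-1\Bigr)\le\frac{W^{1/3}(1-\nu)}8 .$$

The matrix $\mathbf U$ is affine in the scheme, and $\omega\le\ln2$. For the mixture, we obtain

$$U_{bb}(t)\le1-\frac{1-\nu}8+\frac{1-\nu}{16}\le1-\frac\omega{32}.$$

*Good state.* The mixture has $\mu_g\ge\mu_1$. Moreover, $1-\mu_1\ge1/2$ and $\varphi(\mu_1)\ge\theta_*\ge2t$. By (5) and (14),

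$$1-m(\mu_g,t)\ge1-m(\mu_1,t)\ge(1-e^{-t})\frac{\gamma(e^{\theta_*}-1)}4\ge\frac{\omega W^{-4/3}}{768}.$$

Take the last expression as $\Delta$. Since $a(t)\le1/\chi\le2$, Lemma IV.3 applies with the stated $V$.

It remains to bound the two terms in that lemma. On $[\gamma,1/2]$, the formula for $\varphi'$ gives $\ln(\mu/\gamma)\le\varphi(\mu)\le2\ln(\mu/\gamma)$. By concavity of the logarithm and $\mu_1>\gamma$, the mixture has

$$u\ge p\ln(\mu_2/\gamma)\ge p\,u_*/2 .$$

By (13), the first term is at most $8W^{1/3}(B_*+1)$. By (14), $\ln(2V^2)/\theta_*\le\ell_0/\theta_+\le B_*+1$. The second term is therefore

$$16W^{1/3}\Bigl(\frac{\ell-\ell_b}{\theta_*}+\frac{\ln(2V^2)}{\theta_*}\Bigr)\le32W^{1/3}(B_*+1).\qquad∎$$

To collect these results, define

$$\Lambda(W)=\lim_{\eta_0\downarrow0}\ \sup_{\text{systems with this }W}\ \inf_\sigma\ \sup_{\eta\le\eta_0}R_\sigma(\eta).$$

**Corollary V.6.** *When $\sigma$ ranges over the random codes $\sigma_K$,*

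$$\Lambda(W)=\max\{1,\sqrt W\}.$$

*For $W>1$, the value is unchanged when $\sigma$ ranges over all schemes. If the supremum is restricted to long-packet systems, then as $W\to\infty$ the value is $\Theta(\sqrt W)$ for fixed-rate schemes and $\Theta(W^{1/3})$ for all schemes.*

*Proof.* Combine Theorems V.2–V.5. For $W\le1$, the lower bound of one holds because $B_K\ge B_*$ and $B_*(\eta)\to\infty$ as $\eta\to0$. ∎

## VI. Conclusions

The robustness observed in [1] holds in a quantitative form whenever packets outlast the channel memory, as they do in that example. When the memory is longer, the worst-case cost of a single rate is the square root of the ratio between these two time scales. The throughput and decay-rate criteria can each cost nearly the full ratio. With long packets, blind randomization reduces the square root to a cube root.

Three questions remain. Theorem V.5 is proved only for targets below $e^{-\Theta(W\log W)}$, and we do not know whether it extends to moderate targets. The proof of Lemma IV.1 uses two states and positive memory, so other channels need a different argument. Finally, the lower bounds do not cover transmitters that adapt the code to acknowledgements, or receivers that combine failed blocks.
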